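# THE CRITICAL MOMENT FOR STABLE LIMITS OF MARTINGALE TRANSFORMS

Claude

*Autonomous unpublished manuscript*

We consider sums $S_n=\sum_{t=1}^nG_tY_t$, where $(Y_t)$ is centered i.i.d. noise, regularly varying with index $\alpha\in(1,2)$, and $G_t$ is a stationary function of the past that is not identically zero. Mikosch and Straumann [*Ann. Statist.* **34** (2006) 493–522] obtained stable limits for $a_n^{-1}S_n$, assuming among other things that $G_t$ has more than $\alpha$ moments. We determine how many moments are needed to exclude a smaller normalization. The answer is an index $\kappa\in[\alpha-1,1]$ of the noise distribution. It equals $\alpha-1$ for symmetric stable noise and $1$ for the noise in the GARCH score. If $E|G_0|^p<\infty$ for some $p>\kappa$, then $a_n^{-1}S_n$ does not tend to zero in probability, and it is tight only if $E|G_0|^\alpha<\infty$. Both statements fail for $p=\kappa$. Then $n^{-1/2}S_n$ can be asymptotically normal, and $S_n$ can be smaller in probability than every positive power of $n$. For $\kappa<p<\alpha$ we find the exact exponent of the cancellation that remains possible over time intervals $[1,n_k]$. The method also shows that the central limit theorem for stationary ergodic martingale differences has a converse under $1+\epsilon$ moments, but not under integrability alone.

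**1. Introduction.** The question studied here arises from the score of the Gaussian quasi-likelihood of a GARCH process. At the true parameter, each component of the score is a martingale transform

$$
S_0=0,\qquad S_n=\sum_{t=1}^nG_tY_t,\qquad n\ge1. \tag{1.1}
$$

Here $Y_t=Z_t^2-1$, the innovations $Z_t$ are i.i.d. with mean zero and variance one, and $G_t$ is a stationary function of $Z_{t-1},Z_{t-2},\dots$. Suppose that $Y_0$ is regularly varying with index $\alpha\in(1,2)$, and let $nP(|Y_0|>a_n)\to1$. Hall and Yao [11] showed that the estimator then has a stable limit. Mikosch and Straumann [16] derived this from a limit theorem for general sums (1.1). It requires a mixing condition, a positive extremal index and

$$
E|G_0|^{\alpha+\epsilon}<\infty\qquad\text{for some }\epsilon>0. \tag{1.2}
$$

It was later understood that ergodicity can replace the two dependence conditions; see Surgailis [19], Jakubowski [15] and, for the underlying method, [7, 14]. For noise with Pareto-like tails the method needs only $E|G_0|^\alpha<\infty$, as we recall in Section 2.

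These are sufficient conditions. It is tempting to regard the necessity of $E|G_0|^\alpha<\infty$ as obvious, since a larger multiplier should produce a larger sum. But $G_t$ sees the past of the noise and can be used to cancel it. For $Y_t=Z_t^2-1$ and $0<c<1$, let $(D_t)$ be the stationary solution of

$$
D_t=(1+cY_t)D_{t-1}-Z_t,\qquad\text{and put } G_t=cD_{t-1}. \tag{1.3}
$$

This is the IGARCH recursion (see Nelson [17]) with a random intercept. Since $E(1+cY_0)^s<1$ for $0<s<1$, the multiplier has all moments of order less than one. Moreover, $S_n=Z_1+\dots+Z_n+D_n-D_0$. Hence $n^{-1/2}S_n$ is asymptotically normal, and the heavy tails of the noise have disappeared from the limit.

We determine exactly which moments of $G_0$ are compatible with such behavior. The dividing line is

$$
\kappa=\inf\{s\in(0,1]: E|1+cY_0|^s\ge1\text{ for all }c\in\mathbb R\}. \tag{1.4}
$$

Our aim is twofold. *First*, we prove lower bounds for nonzero multipliers with a moment of order $p>\kappa$ (Theorem 3.1). The normalization $a_n$ cannot be improved, and tightness of $(a_n^{-1}S_n)$ forces $E|G_0|^\alpha<\infty$. For Pareto-like noise this gives a necessary and sufficient condition for the stable limit within that class of multipliers. If $\kappa<p<\alpha$, then for most $t\le n$ the variable $|S_t|$ is also likely to exceed any power of $n$ with exponent below

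$$
H_p=\frac{1-\kappa/p}{\alpha-\kappa}. \tag{1.5}
$$

*Second*, we show that these bounds are sharp for every centered regularly varying noise with $\alpha\in(1,2)$. At $p=\kappa$, a transform can reproduce any martingale whose differences are stationary functions of the present and past innovations and have more than one moment. The error is $o_P(n^\eta)$ for all $\eta>0$ (Theorem 4.1). For $\kappa<p<\alpha$, the exponent $H_p$ is attained along a subsequence (Theorem 4.3).

A theme of [16] is the analogy with the central limit theorem (CLT) of Billingsley [4] and Ibragimov [12]. The analogy extends to the converse. For stationary ergodic martingale differences, Esseen and Janson [8] showed that boundedness in $L^1$ of the sums divided by $\sqrt n$ implies finite variance. We show that tightness is enough if the differences have $1+\epsilon$ moments (Theorem 3.3). If they are merely integrable, even asymptotic normality is not enough (Corollary 4.2). For general stationary sequences no such converse can hold, because one may add a heavy-tailed coboundary; see [3].

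Some ingredients have appeared in other settings. The quantity $\inf_cE|1+cY_0|^s$ defines the control capacity of Ranade and Sahai [18], which governs the stabilization of linear systems with random gain. For stable noise, harmonic powers of $|x|$ are used in the study of pathwise uniqueness; see Fournier [9]. Steering a stochastic integral to a prescribed target is an idea of Dudley [6]. Localization of controlled martingales with bounded increments is studied in [1, 10]. To the best of our knowledge, the role of $\kappa$ in the limit theory of (1.1) has not been observed before.

Section 2 contains the tools, Section 3 the lower bounds and Section 4 the constructions.

**2. Preliminaries.** We fix the setting and collect the properties of $\kappa$. The letter $C$ denotes finite constants, and $\|\cdot\|_q$ is the $L^q$-norm.

*The noise and its multipliers.* Let $(Z_t)_{t\in\mathbb Z}$ be any i.i.d. sequence and $\mathcal F_t=\sigma(Z_u,u\le t)$. Let $Y_t$ be a fixed real function of $Z_t$. One may take $Z_t=Y_t$, which is the setting of [16]. We write $Y=Y_0$ and $\bar F(x)=P(|Y|>x)$. Throughout we assume that

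$$
EY=0\quad\text{and}\quad\bar F\text{ is regularly varying with index }-\alpha,\qquad 1<\alpha<2, \tag{2.1}
$$

and we choose $(a_n)$ with $n\bar F(a_n)\to1$.

A real sequence is *causal* if it has the form $\xi_t=f(Z_t,Z_{t-1},\dots)$ with $f$ measurable. It is a *multiplier* if it has the form $G_t=f(Z_{t-1},Z_{t-2},\dots)$. Such sequences are stationary and ergodic. A multiplier is *nonzero* if $P(G_0\ne0)>0$.

*Two inequalities.* The inequalities of Doob and of von Bahr and Esseen [2] give, for martingale differences $(\xi_t)$ and $1<q\le2$,

$$
E\sup_{n\ge1}\Big|\sum_{t=1}^n\xi_t\Big|^q\le C_q\sum_{t\ge1}E|\xi_t|^q. \tag{2.2}
$$

For $0<q\le1$ this holds for arbitrary random variables, by subadditivity. By Karamata's theorem [5], for each $0<s<\alpha$ there is $C_0$ such that

$$
E[|Y|^s;\,|Y|>x]\le C_0\,x^s\bar F(x),\qquad x\ge1. \tag{2.3}
$$

*The critical index.* The lower bounds rest on (2.4) below, and the constructions on (2.5).

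LEMMA 2.1. *We have $\alpha-1\le\kappa\le1$ and*

$$
E|u+gY|^\kappa\ge|u|^\kappa,\qquad u,g\in\mathbb R. \tag{2.4}
$$

*For every $0<s<\kappa$ there is $c\in\mathbb R$ with*

$$
E|1+cY|^s<1. \tag{2.5}
$$

*If $Y$ is bounded on one side, then $\kappa=1$. If $Y$ is symmetric $\alpha$-stable, then $\kappa=\alpha-1$.*

PROOF. By Jensen's inequality, $s=1$ belongs to the set in (1.4). For $z>0$ the function
$$f_s(z)=s^{-1}(|1+z|^s+|1-z|^s-2)$$
is strictly increasing in $s$. Moreover, $\int_0^\infty f_{\alpha-1}(z)z^{-\alpha-1}dz=0$; this is the symmetric case of Lemma 9(ii) in [9]. Let $0<s<\alpha-1$. Since $f_s$ is continuous and $|f_s(z)|\le C\min(z,z^2)$, regular variation and Karamata's theorem yield
$$\lim_{c\downarrow0}\frac{Ef_s(c|Y|)}{\bar F(1/c)}=\alpha\int_0^\infty f_s(z)z^{-\alpha-1}dz<0.$$
So for small $c$ one of the numbers $E|1\pm cY|^s$ is less than one. Hence $\kappa\ge\alpha-1$. Now (2.5) follows from the definition of $\kappa$, and (2.4) follows by dominated convergence and scaling.

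If $Y$ is bounded on one side, then $1+cY>0$ for some $c\ne0$. Strict concavity gives (2.5) for all $0<s<1$.

Finally, let $Ee^{iuY}=e^{-|u|^\alpha}$; the scale does not affect $\kappa$. From $|x|^{\alpha-1}=C\int_0^\infty(1-\cos ux)u^{-\alpha}du$, with $C>0$, we obtain
$$E|1+cY|^{\alpha-1}-1=C\int_0^{|c|^\alpha}\!\int_0^\infty e^{-tu^\alpha}\cos u\,du\,dt.$$
The inner integral is $\pi$ times the density of $t^{1/\alpha}Y$ at $1$, so it is nonnegative. Hence $\kappa\le\alpha-1$. $\square$

*Stable limits without mixing.* We call the noise *Pareto-like* if

$$
x^\alpha P(Y>x)\to c_+,\qquad x^\alpha P(Y<-x)\to c_-,\qquad 0<c_++c_-<\infty. \tag{2.6}
$$

Then $a_n\sim((c_++c_-)n)^{1/\alpha}$. The characteristic function $\varphi$ of $Y$ satisfies $\log\varphi(u)\sim-\psi(u)$ as $u\to0$, where $e^{-\psi}$ is the characteristic function of a centered $\alpha$-stable law ([13], Section 2.6). We claim no novelty for the next statement; compare [15, 19].

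PROPOSITION 2.2. *If* (2.6) *holds and $E|G_0|^\alpha<\infty$, then $n^{-1/\alpha}S_n$ converges in distribution to the $\alpha$-stable law with characteristic function $\exp\{-E\psi(uG_0)\}$.*

PROOF. We have $\max_{t\le n}|G_t|=o(n^{1/\alpha})$ a.s. Since $\psi$ is positively homogeneous of degree $\alpha$, the ergodic theorem gives
$$\prod_{t=1}^n\varphi(un^{-1/\alpha}G_t)\to\exp\{-E\psi(uG_0)\}\qquad\text{a.s.}$$
The left-hand side is the product of the conditional characteristic functions of the summands. By the principle of conditioning [14], if this product converges in probability to a nonzero constant, then the characteristic function of the sum has the same limit. $\square$

**3. Lower bounds for martingale transforms.** In this section we show that slightly more than $\kappa$ moments exclude the behavior seen in (1.3).

3.1. *Basic assumptions.* In addition to (2.1), we impose the following conditions.

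B.1. $(G_t)$ is a nonzero multiplier.

B.2. $E|G_0|^p<\infty$ for some $p>\kappa$.

If $\kappa<1$, these conditions do not imply that $S_n$ is integrable.

3.2. *Main results.*

THEOREM 3.1. *Assume* (2.1), B.1 *and* B.2.

(i) *The sequence $(a_n^{-1}S_n)$ does not converge to zero in probability.*

(ii) *If $(a_n^{-1}S_n)$ is tight, then $E|G_0|^\alpha<\infty$.*

(iii) *If $p<\alpha$ and $H_p$ is given by* (1.5), *then*
$$\frac1n\sum_{t=1}^nP(|S_t|\le n^H)\to0\qquad\text{for every }H<H_p.$$

Combining part (ii) with Proposition 2.2 gives the following.

COROLLARY 3.2. *Assume* (2.1), (2.6), B.1 *and* B.2. *Then the following are equivalent:* (a) *$(a_n^{-1}S_n)$ is tight;* (b) *$(a_n^{-1}S_n)$ has a nondegenerate $\alpha$-stable limit;* (c) *$E|G_0|^\alpha<\infty$.*

The finite variance counterpart needs no transform structure.

THEOREM 3.3. *Let $(X_t)_{t\in\mathbb Z}$ be a stationary ergodic martingale difference sequence with $E|X_0|^p<\infty$ for some $p>1$. Then $(n^{-1/2}\sum_{t=1}^nX_t)$ is tight if and only if $EX_0^2<\infty$.*

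REMARK 3.4. For vector-valued multipliers, as in [16], Theorem 3.1 applies to each nonzero component. Corollary 3.2 then extends by the Cramér–Wold device.

REMARK 3.5. As $p$ increases from $\kappa$ to $\alpha$, the exponent $H_p$ increases from $0$ to $1/\alpha$. For symmetric stable noise, $H_p=1-(\alpha-1)/p$. For $Y=Z_0^2-1$, it equals $(1-1/p)/(\alpha-1)$.

3.3. *Comparison of a sum with its running maximum.* It is easy to bound $\max_{t\le n}|S_t|$ from below. The difficulty is that $S_n$ may be much smaller than this maximum. In that case, however, the path makes many long excursions that return close to their starting point. An upcrossing inequality then forces the maximum to grow almost like $n^{1/\kappa}$, which contradicts B.2. We state this argument in a form that serves for both theorems.

Let $(M_v)$ be a real process indexed by $\mathbb Z$, or a continuous process indexed by $\mathbb R$. Assume that $M_0=0$ and that the increments are stationary under integer shifts. Put
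$$R_n=1\vee\max_{0\le v\le n}|M_v|.$$
For $L\ge1$, let $U_n(L)$ be the number of upcrossings of $[R_n/8,R_n/4]$ that $(|M_{n+v}-M_n|)_{v\ge0}$ completes before it first exceeds $LR_n$.

PROPOSITION 3.6. *Suppose that, for some $0<\beta<p$,*

$$
ER_n^p\le Cn\quad\text{and}\quad EU_n(L)\le CL^\beta,\qquad n\ge1,\ L\ge1. \tag{3.1}
$$

*Then there is an integer $j\ge1$ such that $(1+|M_{jn}|)/R_n$ does not converge to zero in probability as $n\to\infty$.*

PROOF. Suppose that these ratios converge to zero for every $j$. Fix $\beta<r<p$ and $\beta/r<\gamma<1$. For an integer $K\ge2$, put $L=K^{1/r}$ and $u=\lceil K^\gamma\rceil$. For fixed $n$, define the jointly stationary sequences
$$\rho_j=1\vee\max_{0\le v\le n}|M_{jn+v}-M_{jn}|,\qquad \rho_j^*=\max_{|i-j|\le K}\rho_i,$$
$$N_j=\#\{1\le i\le K:\rho_{j+i}\ge\rho_j/2\},\qquad j\in\mathbb Z.$$
Note that $\rho_0=R_n$. We bound $P(\rho_0^*\le L\rho_0)$ by splitting according to the size of $N_0$.

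(a) *Few large blocks.* Let $\hat\rho=\max_{1\le i\le K}\rho_i$. Every $j\in\{1,\dots,K\}$ with $\rho_j^*\le L\rho_j$ satisfies $\hat\rho/L\le\rho_j\le\hat\rho$. Group these indices by the integer part of $\log_2(\hat\rho/\rho_j)$. There are at most $1+\log_2L$ groups, and in each group only the last $u$ indices can have $N_j<u$. Taking expectations of this count gives

$$
P(\rho_0^*\le L\rho_0,\ N_0<u)\le u(1+\log_2L)/K. \tag{3.2}
$$

(b) *Many large blocks.* By our supposition, the event
$$\Omega_n=\Big\{\rho_0>2,\ \max_{1\le i\le K}|M_{in}-M_n|\le\rho_0/8\Big\}$$
has probability tending to one. On $\Omega_n\cap\{\rho_0^*\le L\rho_0\}$ we have $|M_v-M_n|\le2L\rho_0$ for $n\le v\le(K+1)n$. On the same event, consider an index $i$ counted by $N_0$. Then $|M_v-M_n|$ is at most $\rho_0/8$ at $v=in$. Since $\rho_i\ge\rho_0/2>1$, it is at least $3\rho_0/8$ at some $v\in(in,(i+1)n]$. Hence $U_n(2L)\ge N_0$, and Markov's inequality gives

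$$
P(\Omega_n,\ \rho_0^*\le L\rho_0,\ N_0\ge u)\le C(2L)^\beta/u. \tag{3.3}
$$

Let $\epsilon_K$ be the sum of the right-hand sides of (3.2) and (3.3). Then $\limsup_nP(\rho_0^*\le L\rho_0)\le\epsilon_K$. By the choice of $\gamma$, we have $\epsilon_K\to0$ as $K\to\infty$.

(c) *Growth of the maximum.* Put $w(n)=E\log R_n$. By stationarity, $\rho_0^*$ is bounded by a variable distributed as $2R_{(2K+1)n}$. Since $\rho_0^*\ge\rho_0$,
$$w((2K+1)n)+\log2\ge E\log\rho_0^*\ge w(n)+P(\rho_0^*>L\rho_0)\log L.$$
For a sufficiently large fixed $K$, it follows that
$$\liminf_{n\to\infty}\,[w((2K+1)n)-w(n)]\ge\frac{1-\epsilon_K}{r}\log K-\log2>\frac1p\log(2K+1).$$
On the other hand, (3.1) and Jensen's inequality give $w(n)\le p^{-1}\log(Cn)$. The two bounds are incompatible along the powers of $2K+1$. $\square$

3.4. *Proofs of the theorems.*

PROOF OF THEOREM 3.1. We may assume $p<\alpha$. Extend $(S_t)$ to $t\in\mathbb Z$ by $S_t-S_{t-1}=G_tY_t$. We apply Proposition 3.6 with $M=S$ and $\beta=\kappa$. The first condition in (3.1) follows from (2.2).

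(a) *The upcrossing condition.* Let $C_0$ be the constant in (2.3) for $s=\kappa$, and let $C_1=\max(3,4C_0,1/\bar F(1))$. Put $V(u)=|u|^\kappa$ for $|u|\le1$ and $V(u)=C_1$ otherwise. We claim that

$$
EV(u+gY)\ge V(u),\qquad |u|\le1,\ g\in\mathbb R. \tag{3.4}
$$

On the event $A=\{|gY|>2\}$ we have $V(u+gY)=C_1$. If $|g|>2$, then $P(A)\ge\bar F(1)$, and (3.4) follows. If $0<|g|\le2$, then (2.3) gives
$$E[|u+gY|^\kappa;A]\le2E[|gY|^\kappa;A]\le4C_0P(A)\le E[V(u+gY);A].$$
Off $A$ we have $|u+gY|\le3$, so that $|u+gY|^\kappa\le V(u+gY)$. Thus (3.4) follows from (2.4).

The variable $R_n$ is $\mathcal F_n$-measurable. By (3.4), the process $V((S_{n+t}-S_n)/(LR_n))$, $t\ge0$, stopped when its argument first leaves $[-1,1]$, is a submartingale with values in $[0,C_1]$. Doob's upcrossing inequality for the interval $[(8L)^{-\kappa},(4L)^{-\kappa}]$ yields
$$EU_n(L)\le C_1(4^{-\kappa}-8^{-\kappa})^{-1}L^\kappa.$$

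(b) *Parts* (i) *and* (ii). Fix $x>0$ and let $p_{nt}=P(|G_tY_t|>2xa_n\mid\mathcal F_{t-1})$. Uniformly for $|g|$ in compact subsets of $(0,\infty)$, we have $n\bar F(2xa_n/|g|)\to(2x)^{-\alpha}|g|^\alpha$. The ergodic theorem and monotone convergence therefore give
$$\liminf_{n\to\infty}\sum_{t=1}^np_{nt}\ge(2x)^{-\alpha}E|G_0|^\alpha\in(0,\infty]\qquad\text{a.s.}$$
Let $\tau$ be the first $t\ge1$ with $|G_tY_t|>2xa_n$. Then $E\sum_{t\le\tau\wedge n}p_{nt}=P(\tau\le n)\le1$. Hence, for every $\lambda>0$,
$$P(R_n\le xa_n)\le P(\tau>n)\le P\Big(\sum_{t=1}^np_{nt}<\lambda\Big)+\lambda^{-1}.$$
Consequently,

$$
\limsup_{n\to\infty}P(R_n\le xa_n)\le(2x)^\alpha/E|G_0|^\alpha. \tag{3.5}
$$

Thus $(a_n/R_n)$ is always tight, and it converges to zero in probability if $E|G_0|^\alpha=\infty$. Now write
$$\frac{1+|S_{jn}|}{R_n}=\frac{1+|S_{jn}|}{a_n}\cdot\frac{a_n}{R_n},$$
and recall that $a_{jn}/a_n\to j^{1/\alpha}$. If (i) or (ii) failed, then for every $j$ one factor would be tight and the other would converge to zero in probability. This contradicts Proposition 3.6.

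(c) *Part* (iii). We may assume $H>0$. Put $x=2n^H$ and $W(u)=(|u|\vee x)^\kappa$. Choose $\delta>0$ with $P(|G_0|\ge\delta)>0$. If $|u|>x$, then $EW(u+gY)\ge W(u)$ by (2.4). If $|u|\le x$, then $W(u+gY)\ge W(u)$ surely. If $|u|\le x$ and $|g|\ge\delta$, then
$$EW(u+gY)-W(u)\ge(2^\kappa-1)x^\kappa\bar F(3x/\delta).$$
Let $A_t=\{|S_t|\le x,\ |G_{t+1}|\ge\delta\}$. Summing the expected increments of $W(S_t)$ and using (2.2), we obtain
$$(2^\kappa-1)x^\kappa\bar F(3x/\delta)\sum_{t=0}^{2n-1}P(A_t)\le EW(S_{2n})-x^\kappa\le E|S_{2n}|^\kappa\le Cn^{\kappa/p}.$$
Therefore $\sum_{t=0}^{2n-1}P(A_t)\le n^{\kappa/p+H(\alpha-\kappa)+o(1)}=o(n)$. For fixed $k$, stationarity gives
$$P(|S_t|\le n^H)\le\sum_{j=0}^{k-1}P(A_{t+j})+P\Big(\max_{1\le j\le k}|G_j|<\delta\Big)+P\Big(\max_{1\le j\le k}|S_j|>n^H\Big).$$
Average over $t\le n$ and let $n\to\infty$. Only the middle term remains, and by ergodicity it vanishes as $k\to\infty$. $\square$

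PROOF OF THEOREM 3.3. Finite variance implies tightness by Chebyshev's inequality. For the converse, suppose that the normalized sums are tight and $EX_0^2=\infty$, so that $p<2$.

We first interpolate the sums by a continuous martingale, using a standard embedding. Let $F_t$ be the conditional distribution function of $X_t$ given $(X_u)_{u<t}$, chosen as the same function of the past for all $t$. Take uniform variables $V_t$ on $(0,1)$ and Brownian bridges $b_t$, all mutually independent and independent of $(X_t)$. Put
$$Q_t=F_t(X_t-)+V_t(F_t(X_t)-F_t(X_t-)).$$
Then $Q_t$ is uniform and independent of $\mathcal H_{t-1}=\sigma(X_u,V_u,b_u;\,u<t)$, and $X_t=F_t^{-1}(Q_t)$ a.s. Let $\Phi$ be the standard normal distribution function. Then $W_t(v)=b_t(v)+v\Phi^{-1}(Q_t)$, $0\le v\le1$, is a Brownian motion independent of $\mathcal H_{t-1}$, and $X_t=F_t^{-1}(\Phi(W_t(1)))$. Define $M_0=0$ and
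$$M_{t-1+v}-M_{t-1}=E(X_t\mid\mathcal H_{t-1},\,W_t(u),u\le v),\qquad0\le v\le1,\ t\in\mathbb Z.$$
Given $\mathcal H_{t-1}$, this is a Brownian martingale running from $0$ to $X_t$. Hence $(M_v)_{v\ge0}$ is a continuous martingale with $M_n=X_1+\dots+X_n$. Its successive pieces are a stationary function of $(X_t)$ and an independent i.i.d. sequence, so they form a stationary ergodic sequence.

Doob's maximal inequality and (2.2) give $ER_n^p\le Cn$. By continuity, $|M_{n+v}-M_n|/(LR_n)$, stopped when it leaves $[0,1]$, is a submartingale bounded by one. Hence $EU_n(L)\le8L$, and (3.1) holds with $\beta=1$.

Since $EX_1^2=\infty$, we have $E\langle M\rangle_1=\infty$, and the ergodic theorem gives $\langle M\rangle_n/n\to\infty$ a.s. The expected quadratic variation up to the exit time from $[-x\sqrt n,x\sqrt n]$ is at most $x^2n$. Therefore
$$P(R_n\le x\sqrt n)\le P(\langle M\rangle_n\le\lambda n)+x^2/\lambda,\qquad x,\lambda>0.$$
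Thus $\sqrt n/R_n\to0$ in probability. Together with the assumed tightness, this contradicts Proposition 3.6. $\square$

**4. Martingale transforms with Gaussian limits and with slow growth.** We now show that neither $\kappa$ nor $H_p$ can be improved. For $1<q<\alpha$, let $\mathcal M_q$ be the set of causal sequences $(\xi_t)$ with $\|\xi_0\|_q<\infty$ and $E(\xi_t\mid\mathcal F_{t-1})=0$.

4.1. *Statement of the results.*

THEOREM 4.1. *Assume* (2.1). *Let $\xi\in\mathcal M_q$ for some $1<q<\alpha$, and let $\epsilon>0$. Then there is a multiplier $(G_t)$ with $E|G_0|^\kappa<\epsilon$ such that*
$$n^{-\eta}\Big(\sum_{t=1}^nG_tY_t-\sum_{t=1}^n\xi_t\Big)\xrightarrow{P}0\qquad\text{for every }\eta>0.$$

COROLLARY 4.2. *Assume* (2.1). *Let $(G_t^\circ)$ be a nonzero multiplier satisfying* (1.2), *and let $\epsilon>0$. For each of the following two properties, there is a nonzero multiplier $(G_t)$ with $E|G_0-G_0^\circ|^\kappa<\epsilon$ whose transform has that property:*

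(a) $n^{-1/2}S_n\xrightarrow{d}N(0,1)$;

(b) $n^{-\eta}S_n\xrightarrow{P}0$ *for every $\eta>0$.*

*In particular, parts* (i) *and* (ii) *of Theorem* 3.1 *fail for $p=\kappa$, and Theorem* 3.3 *fails for $p=1$.*

THEOREM 4.3. *Assume* (2.1) *and let $\kappa<p<\alpha$. Then there are a nonzero multiplier with $E|G_0|^p<\infty$ and integers $n_k\to\infty$ such that*
$$\max_{1\le t\le n_k}P(|S_t|>n_k^H)\to0\qquad\text{for every }H>H_p.$$

Before turning to the proofs, we spell out what these results say about the GARCH noise $Y_t=Z_t^2-1$ under (2.1). Here $\kappa=1$.

- No nonzero multiplier with $1+\epsilon$ moments makes $\sum_{t\le n}G_t(Z_t^2-1)$ of smaller order than $a_n$ along the full sequence.
- An arbitrarily small $L^1$-perturbation of the multiplier in a component of the score yields a martingale that obeys the usual CLT. The perturbation depends on the true model, so it does not define an estimator.
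- Since $H_p<1/\alpha$, no moment of order $p<\alpha$ makes parts (i) and (ii) of Theorem 3.1 valid along subsequences.

Both constructions iterate one operation. It collects the increments of a martingale over blocks of mean length about $m$. It then gambles each block total down to zero, and gives up if the total grows by more than a factor $y$. We verify its properties in Section 4.4.

LEMMA 4.4. *There is $m_0$, depending only on the noise, with the following property. Let $0<s<\kappa$, $1<q<\alpha$, $\xi\in\mathcal M_q$ and $y\ge1$, and let $m\ge m_0$ be an integer. Then there is a multiplier $g=\Gamma_{s,m,y}\xi$, whose definition does not involve $q$, such that*

$$
E|g_0|^r\le C\|\xi_0\|_q^r\,m^{r/q-1}y^{r-s},\qquad s\le r\le q, \tag{4.1}
$$

$$
\|\xi_0+g_0Y_0\|_q\le Cy\|\xi_0\|_q, \tag{4.2}
$$

*and, for all $n\ge1$ and $x>0$,*

$$
P\Big(\Big|\sum_{t=1}^n(\xi_t+g_tY_t)\Big|>x\Big)\le C\Big(\frac{m^{1/q}\|\xi_0\|_q}{x}\Big)^s+\frac{Cn}{my^s}. \tag{4.3}
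$$

*The constant $C=C(s,q)\ge1$ depends only on $s$, $q$ and the noise.*

4.2. *The case $\kappa<p<\alpha$.*

PROOF OF THEOREM 4.3. Let $H>H_p$, and let $\xi$ belong to $\mathcal M_q$ for all $q\in(1,\alpha)$. Observe that
$$1+\kappa\,\frac{1-p/\alpha}{p-\kappa}=\frac1{\alpha H_p}>\frac1{\alpha H}.$$
Take $q\in(p\vee1,\alpha)$ close to $\alpha$ and $s<\kappa$ close to $\kappa$. Then there are $\theta$ and $\nu$ with
$$0<\theta<\frac{1-p/q}{p-s},\qquad\frac1{qH}<\nu<1+\theta s.$$
Put $y=m^\theta$, $n=\lfloor m^\nu\rfloor$ and $g=\Gamma_{s,m,y}\xi$. By (4.1) and (4.3), as $m\to\infty$,

$$
E|g_0|^p\to0,\qquad\max_{1\le t\le n}P\Big(\Big|\sum_{u=1}^t(\xi_u+g_uY_u)\Big|>n^H\Big)\to0. \tag{4.4}
$$

Since $g$ does not depend on $q$, (4.1) also shows that $g_0$ has all moments of order less than $\alpha$.

The functional $d(X)=(E|X|^p)^{1/(p\vee1)}$ is subadditive. Start with $G^{(0)}=1$ and $n_0=1$. For $k=1,2,\dots$, apply (4.4) with $\xi_t=G_t^{(k-1)}Y_t$ and $H=H_p+1/k$. This yields $G^{(k)}=G^{(k-1)}+g^{(k)}$ and $n_k>n_{k-1}$ such that
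$$d(g_0^{(k)})\le\frac{4^{-k}}{n_{k-1}},\qquad\max_{1\le t\le n_k}P\Big(\Big|\sum_{u=1}^tG_u^{(k)}Y_u\Big|>n_k^{H_p+1/k}\Big)\le\frac1k.$$
The series $G=1+\sum_kg^{(k)}$ converges absolutely a.s., and $d(G_0-1)\le1/3$. So $G$ is a nonzero multiplier with a finite $p$th moment. For $t\le n_k$,
$$d\Big(S_t-\sum_{u=1}^tG_u^{(k)}Y_u\Big)\le n_k\,d(Y)\sum_{l>k}d(g_0^{(l)})\le4^{-k}d(Y).$$
The assertion follows by Markov's inequality. $\square$

4.3. *The case $p=\kappa$.* Each application of Lemma 4.4 controls the sums for a range of values of $n$. Between two consecutive ranges there is a gap, and for $p>\kappa$ Theorem 3.1 shows that it cannot be hidden. For $p=\kappa$, however, the cost $y^{\kappa-s}$ in (4.1) is an arbitrarily small power of $y$. This leaves room to place each gap at random in one of many disjoint positions, so that any given $n$ is unlikely to fall into a gap.

PROOF OF THEOREM 4.1. We construct $G$ with $\sum_{t\le n}(\xi_t+G_tY_t)=o_P(n^\eta)$ for every $\eta>0$. The theorem follows by changing the sign of $G$.

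(a) *The parameters.* Choose integers $4\le J_1\le J_2\le\cdots$ tending to infinity, and put
$$s_k=\kappa\big(1-J_{k+1}^{-2J_{k+1}}\big),\qquad C_k=C(s_k,q),\qquad\Lambda_k=J_{k+1}^2C_k.$$
We let $(J_k)$ grow so slowly that $\Lambda_k=O(k)$. Note that $s_k\ge\kappa/2$.

Partition $\{1,2,\dots\}$ into consecutive intervals $\mathcal I_1,\mathcal I_2,\dots$ of lengths $J_1,J_2,\dots$. Fix an integer $b\ge5q/(q-1)$. Starting from an integer $y_1$, define
$$y_{i+1}=y_i^{J_k},\qquad m_i=y_i^b,\qquad i\in\mathcal I_k.$$
Take $y_1>\max(2,m_0,\|\xi_0\|_q,2/\epsilon)$ so large that $y_h\ge\Lambda_k$ for all $k$ and all $h\in\mathcal I_k$. This is possible because $y_h\ge y_1^k$ for such $h$. If $h\in\mathcal I_k$ and $i\in\mathcal I_{k+1}$, then $i-h<2J_{k+1}$, and so

$$
y_i^{\kappa-s_k}\le y_h. \tag{4.5}
$$

(b) *Slowly changing labels.* For each $k$ we need a multiplier $(\ell_t^k)$, uniformly distributed on $\mathcal I_k$, such that

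$$
P(\ell_1^k\ne\ell_0^k)\le z_k^{-2},\qquad\text{where }z_k=\max_{i\in\mathcal I_{k+2}}y_i. \tag{4.6}
$$

The law of $(Y_{-1},Y_{-2},\dots)$ has no atoms, so some measurable function $\phi$ of this sequence is uniform on $\mathcal I_k$. Choose $x$ with $\bar F(x)\le z_k^{-2}$. Let $\sigma$ be the last time $u<t$ with $|Y_u|>x$, and put $\ell_t^k=\phi(Y_{\sigma-1},Y_{\sigma-2},\dots)$. The event $\{\sigma=u\}$ depends only on $Y_u,\dots,Y_{t-1}$, so $\ell_t^k$ is uniform. Also $\ell_1^k=\ell_0^k$ unless $|Y_0|>x$, which gives (4.6).

(c) *The multiplier.* Put $X^{(1)}=\xi$. Given $X^{(k)}\in\mathcal M_q$, define for $h\in\mathcal I_k$ and $i\in\mathcal I_{k+1}$
$$\xi_t^h=X_t^{(k)}\mathbf 1\{\ell_t^k=h\},\qquad g^{h,i}=\Gamma_{s_k,m_h,y_i}\xi^h,$$
and then
$$G_t^{(k)}=\sum_{h\in\mathcal I_k}\sum_{i\in\mathcal I_{k+1}}g_t^{h,i}\,\mathbf 1\{\ell_t^k=h,\ \ell_t^{k+1}=i\},\qquad X_t^{(k+1)}=X_t^{(k)}+G_t^{(k)}Y_t.$$
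The labels at time $t$ are $\mathcal F_{t-1}$-measurable, so $\xi^h$ and $X^{(k+1)}$ belong to $\mathcal M_q$.

We claim that $\|\xi_0^h\|_q\le y_h^2$ for all $h$. For $h\in\mathcal I_1$ this holds by the choice of $y_1$. Suppose that it holds on $\mathcal I_k$, and let $i\in\mathcal I_{k+1}$. Then $|\xi_0^i|\le\sum_{h\in\mathcal I_k}|\xi_0^h+g_0^{h,i}Y_0|$, and (4.2) gives
$$\|\xi_0^i\|_q\le J_kC_k\,y_i\,y_{i-1}^2\le y_i\,y_{i-1}^3\le y_i^2.$$
This proves the claim.

Since $\kappa\le1$, we have $m_h^{\kappa/q-1}\le y_h^{-5}$. By (4.1) with $r=\kappa$, the claim and (4.5),
$$E|g_0^{h,i}|^\kappa\le C_k\,y_h^2\,y_h^{-5}\,y_h=C_ky_h^{-2}.$$
Summing over $i\in\mathcal I_{k+1}$ gives

$$
E\big[|G_0^{(k)}|^\kappa;\ \ell_0^k=h\big]\le J_{k+1}C_ky_h^{-2}\le y_h^{-1},\qquad h\in\mathcal I_k. \tag{4.7}
$$

Hence $G=\sum_kG^{(k)}$ converges absolutely a.s., and $E|G_0|^\kappa\le\sum_hy_h^{-1}\le2/y_1<\epsilon$.

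(d) *The partial sums.* For large $n$, define $j$ and $k$ by
$$y_j\le n^{4/\kappa}<y_{j+1},\qquad j\in\mathcal I_k.$$
As $n\to\infty$, we have $k\to\infty$, $k=O(\log n)$ and $y_{j-1}\le y_j^{1/J_{k-1}}=n^{o(1)}$.

Let $\Omega_n$ be the event that each of $\ell^{k-1},\ell^k,\ell^{k+1}$ is constant on $\{1,\dots,n\}$ and that $\ell_1^k\ne j$. Since $n\le y_{j+1}\le z_{k-1}$, (4.6) gives
$$P(\Omega_n^c)\le3/n+1/J_k\to0.$$
On $\Omega_n$, put $l=k$ if $\ell_1^k<j$ and $l=k-1$ if $\ell_1^k>j$. In both cases $h=\ell_1^l$ and $i=\ell_1^{l+1}$ satisfy $h<j<i$. Moreover, $\ell_t^{l'}>j$ for all $l'>l$ and $1\le t\le n$. On $\Omega_n$ we have

$$
\sum_{t=1}^n(\xi_t+G_tY_t)=\sum_{t=1}^n(\xi_t^h+g_t^{h,i}Y_t)+\sum_{t=1}^n\sum_{l'>l}G_t^{(l')}Y_t=:T_1+T_2. \tag{4.8}
$$

By (4.7) and subadditivity,
$$E[|T_2|^\kappa;\Omega_n]\le nE|Y|^\kappa\sum_{l'\ge1}E\big[|G_0^{(l')}|^\kappa;\ \ell_0^{l'}>j\big]\le\frac{2nE|Y|^\kappa}{y_{j+1}}\to0.$$

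For $T_1$ we use a union bound over the deterministic triples $(l,h,i)$ with $l\in\{k-1,k\}$, $h\in\mathcal I_l$, $i\in\mathcal I_{l+1}$ and $h<j<i$. Fix $\eta>0$. For large $n$, all these triples satisfy
$$m_h^{1/q}\|\xi_0^h\|_q\le y_{j-1}^{b+2}\le n^{\eta/2},\qquad y_i^{s_l}\ge y_{j+1}^{\kappa/2}\ge n^2.$$
Thus (4.3) gives
$$P(\Omega_n,\ |T_1|>n^\eta)\le(\Lambda_{k-1}+\Lambda_k)\big(n^{-\eta\kappa/4}+n^{-1}\big).$$
The right-hand side tends to zero because $\Lambda_{k-1}+\Lambda_k=O(\log n)$. $\square$

PROOF OF COROLLARY 4.2. We may assume $\epsilon<E|G_0^\circ|^\kappa$. Apply Theorem 4.1 to $\xi_t=f(Y_t)-G_t^\circ Y_t$, and add the resulting multiplier to $G^\circ$. The sum $G$ is nonzero, and $S_n=\sum_{t\le n}f(Y_t)+o_P(n^\eta)$ for all $\eta>0$. For (a), take $f$ bounded with $Ef(Y)=0$ and $Ef(Y)^2=1$. For (b), take $f=0$.

In both cases $E|G_0|^\kappa<\infty$ and $a_n^{-1}S_n\to0$ in probability. By Theorem 3.1(i), $E|G_0|^p=\infty$ for all $p>\kappa$, and in particular for $p=\alpha$. So parts (i) and (ii) of that theorem fail for $p=\kappa$.

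Finally, take $Y$ bounded from below, so that $\kappa=1$. In case (a), the variables $X_t=G_tY_t$ are integrable stationary ergodic martingale differences. They satisfy the CLT with normalization $\sqrt n$, although $EX_0^2=\infty$. $\square$

4.4. *Verification of the cancellation estimates.*

PROOF OF LEMMA 4.4. Choose $m_0$ such that $\mu=\bar F(a_m)$ lies in $[1/(2m),2/m]$ for all $m\ge m_0$. By (2.5), fix $c=c(s)$ with $\lambda=E|1+cY|^s<1$.

(a) *Block sums.* Call $t$ a *marker* if $|Y_t|>a_m$, and let $I_t$ be the indicator of this event. Let $\sigma_t$ be the last marker strictly before $t$. Define the causal sequences
$$B_t=\xi_{\sigma_t+1}+\dots+\xi_t,\qquad\zeta_t=I_tB_t,\qquad\tilde B_t=(1-I_t)B_t.$$
Then $B_t=\tilde B_{t-1}+\xi_t$, and so

$$
\xi_t=\zeta_t+\tilde B_t-\tilde B_{t-1}. \tag{4.9}
$$

Let $T$ be the first marker after time $0$. It is geometric with mean $1/\mu$ and independent of $I_0$. For every nonnegative causal sequence $(f_t)$, shifting the $t$th term back by $t$ gives Kac's identity

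$$
E\Big[I_0\sum_{t=1}^Tf_t\Big]=\sum_{t\ge1}E[f_0;\ \sigma_0=-t]=Ef_0. \tag{4.10}
$$

Put $B^*=I_0\max_{1\le t\le T}|\xi_1+\dots+\xi_t|$. The variables $I_0\mathbf 1\{T\ge t\}\xi_t$, $t\ge1$, are martingale differences. Hence (2.2) and (4.10) give $\|B^*\|_q\le C\|\xi_0\|_q$. By (4.10) and Hölder's inequality,

$$
E|\zeta_0|^r\le E(B^*)^r\le\mu^{1-r/q}\|B^*\|_q^r\le C\|\xi_0\|_q^r\,m^{r/q-1},\qquad0<r\le q. \tag{4.11}
$$

Similarly, with $1/q+1/q'=1$,

$$
E|B_0|\le E[I_0TB^*]\le(\mu ET^{q'})^{1/q'}\|B^*\|_q\le Cm^{1/q}\|\xi_0\|_q. \tag{4.12}
$$

(b) *Definition of $g$ and its moments.* For $u\le t$, put
$$\Pi_{u,t}=\prod_{v=u+1}^t(1+cY_v),\qquad\tau_u=\inf\{t>u:|\Pi_{u,t}|>y\},$$
with $\Pi_{u,u}=1$. These variables are independent of $\mathcal F_u$. Define
$$A_t=\sum_{u\le t}\zeta_u\Pi_{u,t}\mathbf 1\{\tau_u>t\},\qquad g_t=cA_{t-1}.$$
On $\{\tau_u>t\}$ we have $|\Pi_{u,t}|\le y$. Therefore, for $s\le r\le q$,
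$$E\big|\zeta_u\Pi_{u,t}\mathbf 1\{\tau_u>t\}\big|^r\le E|\zeta_0|^r\,y^{r-s}\lambda^{t-u}.$$
We sum over $u$, using subadditivity if $r\le1$ and Minkowski's inequality if $r>1$. The series defining $A_t$ converges absolutely a.s., and

$$
E|A_0|^r\le(1-\sqrt\lambda)^{-2}\,y^{r-s}E|\zeta_0|^r. \tag{4.13}
$$

Thus $g$ is a multiplier, and (4.1) follows from (4.11) and (4.13). Taking $r=q$ and using the independence of $g_0$ and $Y_0$ gives (4.2).

(c) *The partial sums.* Let $e_t=\sum_{u<t}\zeta_u\Pi_{u,t}\mathbf 1\{\tau_u=t\}$ be the amount given up at time $t$. Then $A_t=(1+cY_t)A_{t-1}+\zeta_t-e_t$. Together with (4.9), this gives

$$
\xi_t+g_tY_t=D_t-D_{t-1}+e_t,\qquad\text{where }D_t=A_t+\tilde B_t. \tag{4.14}
$$

By (4.11) and (4.13) with $r=s$, and by (4.12),
$$E|D_0|^s\le C(m^{1/q}\|\xi_0\|_q)^s.$$
The process $(|\Pi_{0,t}|^s)_{t\ge0}$ is a nonnegative supermartingale starting at one. Hence $P(\tau_0<\infty)\le y^{-s}$, and
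$$P(e_0\ne0)\le\sum_{u<0}P(I_u=1)P(\tau_u=0)=\mu P(\tau_0<\infty)\le\frac2{my^s}.$$
By (4.14), the sum $\sum_{t=1}^n(\xi_t+g_tY_t)$ equals $D_n-D_0$ outside an event of probability at most $2n/(my^s)$. Markov's inequality applied to $|D_n-D_0|^s$ now yields (4.3). $\square$
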